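# Primal-Dual Interior-Point Methods for Second-Order Cone Optimization with Bit Complexity Nearly Linear in the Number of Digits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a second-order cone optimization problem with $N$ cones, $n$ variables and a constraint matrix $A$ of full row rank. Suppose that a given number $\zeta$ bounds an optimal pair with vanishing duality gap. Zangiabadi, Gu and Roos find an $\varepsilon$-solution with $O(N\Lambda)$ full Nesterov-Todd steps in exact arithmetic, where $\Lambda$ is the number of binary digits by which the gap and the residuals must decrease.

We bound the number of bit operations needed for the same task. Let $L$ bound $\log n$, $\log\|(AA^T)^{-1}\|$, and the binary length of each input number, including $\zeta$ and $\varepsilon$. Let $\omega$ be any constant above the exponent of matrix multiplication. We give a deterministic algorithm that takes $O(\sqrt N\Lambda)$ steps, each computed with $O(\log n)$ bits, and uses $\tilde O(\sqrt N n^\omega L)$ bit operations in total. A randomized long-step variant, whose output is always correct, uses an expected number of $\tilde O(n^\omega L)$ bit operations. The earlier polynomial bounds known to us are at least quadratic in $L$, even for linear optimization.

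## 1 Introduction

Second-order cone optimization (SOCO) deals with the pair of problems

$$(P)\quad \min\{c^Tx : Ax=b,\ x\in\mathcal K\},\qquad (D)\quad \max\{b^Ty : A^Ty+s=c,\ s\in\mathcal K\}.$$

Here $A\in\mathbf R^{m\times n}$ has rank $m$, and $\mathcal K=\mathcal L^1\times\dots\times\mathcal L^N$ with

$$\mathcal L^j=\{(x_1;\bar x)\in\mathbf R^{n_j} : x_1\ge\|\bar x\|\}.$$

We allow $n_j=1$. Linear optimization (LO) is the case where this holds for all $j$. An *$\varepsilon$-solution* is a triple $(x,y,s)$ with $x,s\in\mathcal K$ for which $x^Ts$, $\|b-Ax\|$ and $\|c-A^Ty-s\|$ are at most $\varepsilon$.

Zangiabadi, Gu and Roos [26] extended the infeasible interior-point method (IPM) of Roos [20] to SOCO, using full Nesterov-Todd (NT) steps [17]. Let $e$ be the vector whose blocks are $(1;0)$. They assume that there is a feasible triple $(x^*,y^*,s^*)$ with

$$x^{*T}s^*=0,\qquad x^*+s^*\preceq\zeta e. \tag{1}$$

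Their method starts at $(\zeta e,0,\zeta e)$, where the residuals are $r_b^0=b-\zeta Ae$ and $r_c^0=c-\zeta e$. By [26, Theorem 4.11] it reaches an $\varepsilon$-solution within $36N\Lambda$ steps, where

$$\Lambda:=\log_2\left(2+\frac{\max\{2N\zeta^2,\|r_b^0\|,\|r_c^0\|\}}{\varepsilon}\right).$$

Later full-step variants, such as [14], have bounds of the same order. The self-dual embedding [25] replaces $N$ by $\sqrt N$; see [3] for SOCO. For semidefinite optimization, Song and Zhang [22] obtain $\sqrt m$ iterations up to logarithmic factors. For LO, the work per digit of accuracy was brought close to that of matrix multiplication by Cohen, Lee and Song [4]. Jiang, Kyng and Zöcklein [12] closed the remaining gap with a randomized long-step method for real data.

When such methods are run in finite precision, the number $L$ of digits enters twice. The number of iterations is proportional to $L$, and the linear systems become so ill-conditioned that they are solved with numbers of length proportional to $L$. This is the origin of the factor $L^2$ in Karmarkar's bound [13]. Both factors are still present in the bit complexity bound of Ghadiri, Peng and Vempala [9] for the fast LO methods. Cucker, Peña and Roshchina [5] analyze an IPM for second-order conic systems whose precision grows during the run. Iterative refinement [10] calls a solver of low precision, but works with long residuals in every round.

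The purpose of this paper is to remove one of the two factors. For the task of [26, Theorem 4.11], and with $L$ and $\omega$ as defined in Section 2.2, we prove two bounds.

- A deterministic algorithm takes $O(\sqrt N\Lambda)$ steps and $\tilde O(n^\omega(\sqrt N\Lambda+L))$ bit operations (Theorem 4.3). A step consists of a full NT-step, computed with $O(\log n)$ bits, and a rescaling.
- A randomized algorithm takes an expected number of $\tilde O(n^\omega L)$ bit operations (Theorem 5.4).

The order of the step count in the first result is known in exact arithmetic. The contribution lies in the bit counts. Up to logarithmic factors, the second one equals the standard bound for multiplying two matrices of order $n$ with $L$-bit entries. We know of no earlier algorithm for general SOCO or LO whose bit complexity is polynomial in $n$ and subquadratic in $L$.

The underlying observation is that, after scaling, the next $K$ steps of an IPM can be chosen from the leading $O(K\log n)$ bits of the scaled problem. We take half of the steps on truncated data, apply their combined scaling to the longer data, and then take the other half. This is the scheme behind the fast versions of Euclid's algorithm [15, 21] and of lattice reduction [18].

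Several other ingredients are borrowed. Iterating on the scaling instead of on the points goes back to Sturm and Zhang [23]; see also Permenter [19]. Our long steps follow the plan of [12], namely one projection followed by cheap random updates. For these we use a sampling method from [11, 2] and the polyhedral approximation of Ben-Tal and Nemirovski [1].

Section 2 collects the algebraic facts and fixes the model of computation. Section 3 presents the recursive algorithm for feasible problems, and Section 4 treats the infeasible start. Section 5 develops the long steps, and Section 6 lists some open questions.

Throughout, $\|\cdot\|$ is the 2-norm, $I$ an identity matrix and $\mathbf 1$ an all-one vector. The $j$-th block of $x$ is $x^j$, and $(x;s)$ is a stacked vector. We write $\mathcal K_+$ for the interior of $\mathcal K$, and $x\preceq s$ if $s-x\in\mathcal K$. The notation $\tilde O(f)$ stands for $f\log^{O(1)}f$. We assume $n\ge2$.

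## 2 Preliminaries

### 2.1 Algebraic properties of second-order cones

On one block the Jordan product is $x\circ s=(x^Ts;\,x_1\bar s+s_1\bar x)$. The eigenvalues of a block are $x_1\pm\|\bar x\|$, and their product is $\det x$. For a scalar function $F$, the vector $F(x)$ arises by applying $F$ to the eigenvalues in the spectral decomposition of $x$. The $2N$ eigenvalues of $x\in\mathbf R^n$ satisfy

$$\sum_i\lambda_i(x)^2=2\|x\|^2. \tag{2}$$

The quadratic representation is defined by $P(a)z=2a\circ(a\circ z)-a^2\circ z$. Its entries are quadratic forms in $a$ with integer coefficients. We use the following facts for $a\in\mathcal K_+$; see [26, Section 2]. They are trivial for blocks of dimension one.

- $P(a)$ is symmetric, maps $\mathcal K_+$ onto itself, and has inverse $P(a^{-1})$.
- The spectrum of $P(a)$ lies in $[\lambda_{\min}(a)^2,\lambda_{\max}(a)^2]$.
- If $a=F(h)$, then $P(a)H(h)=(F^2H)(h)$.
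- On each block, $\det(P(a)s)=(\det a)^2\det s$.

### 2.2 Computing with finite precision

We count bit operations on a random access machine with logarithmic cost. Randomized algorithms may draw fair bits.

Fix $\omega\in(2,3]$ such that integer matrices of order $n$ with $p$-bit entries can be multiplied in $\tilde O(n^\omega p)$ bit operations. With fast integer multiplication, every value above the exponent of matrix multiplication qualifies, for example $\omega=2.38$.

A number has *length* at most $p$ if it is a multiple of $2^{-p}$ of absolute value at most $2^p$. We let $L\ge\log_2(2n)$ be an integer such that $\zeta$, $\varepsilon$ and the entries of $A,b,c$ have length at most $L$, and

$$\|(AA^T)^{-1}\|\le2^L.$$

Then $\Lambda=O(L)$.

A *$t$-bit approximation* of a real matrix or vector $M$ is a dyadic $\tilde M$ with $\|\tilde M-M\|\le2^{-t}$, stored with $O(t+\log n)$ binary places.

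**Lemma 2.1** *Fix an expression built from matrices with $O(n)$ rows and columns by sums, products, transposes, inverses and the forming of blocks. There is an integer $C\ge1$ with the following property. Let $p\ge\log_2(2n)$, and suppose that the arguments and all inverses in the expression have norm at most $2^p$. Then a $t$-bit approximation of its value can be computed from $(t+Cp)$-bit approximations of the arguments in $\tilde O(n^\omega(t+p))$ bit operations.*

**Proof:** All subexpressions have norm $2^{O(p)}$. Evaluate them in order, performing each operation with error at most $u=2^{-t-Cp}$. For an inverse use Lemma A.1, with $O(t+p)$ in place of $p$.

A sum or product magnifies errors of size at most 1 by a factor $2^{O(p)}$. For an inverse we have
$$\|(M+E)^{-1}-M^{-1}\|\le2^{2p+1}\|E\|\qquad\text{if }\|E\|\le2^{-p-1}.$$
By induction all errors are at most $2^{O(p)}u$, with a constant independent of $C$. It remains to take $C$ large enough. $\square$

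## 3 A feasible algorithm

### 3.1 Scaled problems

The equality constraints of a primal-dual pair define affine spaces $\mathcal X$ and $\mathcal S$ whose direction spaces $V$ and $V^\perp$ are orthogonal complements. The two spaces meet in a single point $v$, so that

$$\mathcal X=v+V,\qquad\mathcal S=v+V^\perp.$$

We describe the pair by its *state* $\sigma=(\Pi,v)$, where $\Pi$ is the orthogonal projector onto $V$. Orthogonality gives

$$\|v-z\|^2=\operatorname{dist}(z,\mathcal X)^2+\operatorname{dist}(z,\mathcal S)^2,\qquad z\in\mathbf R^n, \tag{3}$$

$$x^Ts=v^T(x+s)-\|v\|^2,\qquad x\in\mathcal X,\ s\in\mathcal S. \tag{4}$$

If $v\in\mathcal K_+$, then both problems are strictly feasible. For every $\mu>0$ there is then a *$\mu$-center*, that is, a pair $x\in\mathcal X\cap\mathcal K_+$, $s\in\mathcal S\cap\mathcal K_+$ with $s=\mu x^{-1}$ [8]. It satisfies $x^Ts=N\mu$.

For an invertible matrix $G$ and $\gamma\ge1$, let $\sigma[G,\gamma]$ denote the state of the spaces $\gamma G^{-1}\mathcal X$ and $\gamma G^T\mathcal S$. Clearly

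$$\sigma[G_1,\gamma_1][G_2,\gamma_2]=\sigma[G_1G_2,\gamma_1\gamma_2]. \tag{5}$$

**Lemma 3.1** *There is an absolute integer constant $C\ge1$ with the following property. Let $p\ge\log_2(2n)$ and $\|G\|,\|G^{-1}\|,\gamma,\|v\|\le2^p$. From $(t+Cp)$-bit approximations of $\sigma$, $G$ and $\gamma$, a $t$-bit approximation of $\sigma[G,\gamma]$ can be computed in $\tilde O(n^\omega(t+p))$ bit operations.*

**Proof:** Put $B=G^{-1}\Pi+G^T(I-\Pi)$. This matrix maps $V$ onto $G^{-1}V$, and $V^\perp$ onto $G^TV^\perp=(G^{-1}V)^\perp$. Hence

$$\|Bz\|^2=\|G^{-1}\Pi z\|^2+\|G^T(I-\Pi)z\|^2\ge2^{-2p}\|z\|^2,$$

and so $\|B^{-1}\|\le2^p$. The new state $(\Pi',v')$ is given by

$$\Pi'=B\Pi B^{-1},\qquad v'=\gamma\left[(I-\Pi')G^{-1}v+\Pi'G^Tv\right]. \tag{6}$$

Now apply Lemma 2.1. $\square$

We call $(G,\gamma)$ a *scaling* if $G$ is a product of matrices $P(a)$ with $a\in\mathcal K_+$. It has *size* at most $p$ if $\gamma$ and the entries of $G$ are multiples of $2^{-p}$, and $\|G\|,\|G^{-1}\|,\gamma\le2^p$. Under the composition (5), bounds on the size add up.

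If $(G,\gamma)$ is a scaling and $v'\in\mathcal K_+$, then

$$x=\gamma^{-1}Gv'\in\mathcal X\cap\mathcal K_+,\qquad s=\gamma^{-1}G^{-T}v'\in\mathcal S\cap\mathcal K_+,\qquad x^Ts=\gamma^{-2}\|v'\|^2. \tag{7}$$

Thus $v'$ plays the role of the usual NT-scaled vector for the barrier parameter $\mu=\gamma^{-2}$. The pair (7) is exactly feasible, however coarsely the vectors $a$ have been rounded.

### 3.2 Step rules

We separate the choice of a step from the handling of long numbers.

**Definition 3.2** *A step rule for $\mathcal K$ consists of*

- *a set $\mathcal N\subseteq\{v\in\mathcal K_+:\|v\|^2\le30N\}$ that contains $e$;*
- *a number $\gamma\in(1,2]$ and an integer $\ell=O(\log n)$ with $2^\ell\ge30n$;*
- *a procedure Step.*

*Call a state $(\Pi,v)$ admissible if $v\in\mathcal N$. Given any $\ell$-bit approximation of an admissible state $\sigma$, Step must return $a\in\mathcal K_+$ such that $(P(a),\gamma)$ has size at most $\ell$ and $\sigma[P(a),\gamma]$ is admissible. It may use $\tilde O(n^\omega)$ bit operations. If Step is randomized, this bound refers to the expectation, and every possible output must be valid.*

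In the rules below, both the accuracy needed of the input and the size of the output are $O(\log n)$. We take $\ell$ at least as large as both.

### 3.3 The feasible algorithm

Fix a step rule. With $C$ as in Lemma 3.1, put $t_i=C2^i\ell$. The procedure in Figure 1 performs $2^i$ steps and returns their combined scaling matrix.

> **Advance**$(i,\tilde\sigma)$
>
> **Input:** a $t_i$-bit approximation $\tilde\sigma$ of an admissible state $\sigma$.
>
> 1. If $i=0$, return $P(a)$, where $a=\text{Step}(\tilde\sigma)$.
> 2. Round $\tilde\sigma$ to a $t_{i-1}$-bit approximation $\tilde\sigma_1$ of $\sigma$.
> 3. $G_1:=\text{Advance}(i-1,\tilde\sigma_1)$.
> 4. From $\tilde\sigma$ and $G_1$, compute a $t_{i-1}$-bit approximation $\tilde\sigma_2$ of $\sigma[G_1,\gamma^{2^{i-1}}]$.
> 5. $G_2:=\text{Advance}(i-1,\tilde\sigma_2)$.
> 6. Return the exact product $G_1G_2$.

Figure 1: Feasible algorithm.

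**Lemma 3.3** *Let $K=2^i$. Advance calls Step $K$ times and returns $G$ such that $(G,\gamma^K)$ is a scaling of size at most $K\ell$ and $\sigma[G,\gamma^K]$ is admissible. It uses $\tilde O(n^\omega K)$ bit operations, in expectation if Step is randomized.*

**Proof:** For $i=0$ this is Definition 3.2. Let $i\ge1$ and $p=2^{i-1}\ell$. By induction, line 3 gives a scaling of size at most $p$ that takes $\sigma$ to an admissible state.

We have $\|v\|\le2^\ell\le2^p$ and $t_i=t_{i-1}+Cp$. So Lemma 3.1 implements line 4, and the induction hypothesis applies to line 5. By (5), the combined scaling has size at most $2p$ and leads to an admissible state.

Lines 2, 4 and 6 cost $\tilde O(n^\omega2^i\ell)$. The whole recursion contains $2^{i-j}$ calls with first argument $j$. Hence each of its $i+1$ levels costs $\tilde O(n^\omega K\ell)$. $\square$

### 3.4 Analysis of the full NT-step

Our first rule uses the NT-step in the form proposed by Darvay [6] and carried over to SOCO by Wang and Bai [24]:

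$$d_x\in V,\qquad d_s\in V^\perp,\qquad d_x+d_s=2(e-v).$$

With $h=(I-2\Pi)(v-e)$, the full step leads to

$$v+d_x=e+h\in\mathcal X,\qquad v+d_s=e-h\in\mathcal S. \tag{8}$$

We use this pair only to update the scaling. To first order its NT-scaling point is $e+h$, with square root $e+h/2$.

**Lemma 3.4** *Let $\theta$ be the largest power of two not exceeding $1/(16\sqrt N)$. There is a deterministic step rule with $\gamma=1+\theta$ and $\mathcal N=\{v:\|v-e\|\le0.1\}$.*

**Proof:** On $\mathcal N$ we have $\lambda_{\min}(v)>0.85$ by (2), and $\|v\|^2\le1.21N$. Step computes a vector $\tilde h$ with entries of length $O(\log n)$ such that $\|\tilde h-h\|\le0.005$. It returns $a=e+\tilde h/2$. This takes $\tilde O(n^2)$ bit operations.

Since $I-2\Pi$ is orthogonal, $\|\tilde h\|\le0.105$. By (2), each eigenvalue $\lambda$ of $\tilde h$ satisfies $|\lambda|\le0.15$. Hence $P(a)$ and its inverse have norm at most $1.2$, and the scaling has size $O(\log n)$.

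The vectors $P(a)^{-1}(e+\tilde h)-e$ and $P(a)(e-\tilde h)-e$ have the eigenvalues

$$\frac{1+\lambda}{(1+\lambda/2)^2}-1=-\frac{\lambda^2}{(2+\lambda)^2},\qquad (1+\lambda/2)^2(1-\lambda)-1=-\frac{\lambda^2(3+\lambda)}4,$$

respectively. Both are at most $0.12|\lambda|$ in absolute value. By (8), the distance from $e$ to each of $P(a)^{-1}\mathcal X$ and $P(a)\mathcal S$ is therefore at most

$$0.12\cdot0.105+1.2\cdot0.005<0.02.$$

By (3), the common point $v''$ of these two spaces satisfies $\|v''-e\|\le0.03$. The new state has $v'=\gamma v''$, so

$$\|v'-e\|\le0.03(1+\theta)+\theta\sqrt N<0.1.\qquad\square$$

## 4 An infeasible algorithm

### 4.1 Perturbed problems

As in [26], we start at $\zeta e$ and keep the residuals proportional to $r_b^0$ and $r_c^0$. We make the two proportionality factors variables of a larger feasible problem. This is a variant of the classical construction with artificial variables; see [16]. Define

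$$\Pi_0=I-A^T(AA^T)^{-1}A,\qquad q_b=\zeta^{-1}A^T(AA^T)^{-1}r_b^0,\qquad q_c=\zeta^{-1}\Pi_0r_c^0.$$

We work with the cone $\mathcal K^3\subseteq\mathbf R^{3n}$ and its identity element $\hat e=(e;e;e)$. For $\hat x=(x;x';x'')$ and $\hat s=(s;s';s'')$, write $\nu_x=e^Tx'/N$ and $\nu_s=e^Ts''/N$. Let

$$\hat{\mathcal X}=\left\{\hat x:\ (I-\Pi_0)(x-e)=(1-\nu_x)q_b,\quad x''=\left(1+\frac{q_c^T(x-e)}N\right)e\right\},$$

$$\hat{\mathcal S}=\left\{\hat s:\ \Pi_0(s-e)=(1-\nu_s)q_c,\quad s'=\left(1+\frac{q_b^T(s-e)}N\right)e\right\}.$$

Both spaces contain $\hat e$, and their dimensions are $2n-m$ and $n+m$. Directions in them satisfy

$$\Delta x^T\Delta s=-\Delta\nu_x\,q_b^T\Delta s-\Delta\nu_s\,q_c^T\Delta x=-\Delta x'^T\Delta s'-\Delta x''^T\Delta s''.$$

So the direction spaces are orthogonal complements, and the pair has a state $\hat\sigma=(\hat\Pi,\hat e)$. This state is admissible for every step rule for $\mathcal K^3$.

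The direction space of $\hat{\mathcal X}$ is the image under $I+R$ of the range of $\operatorname{diag}(\Pi_0,I,0)$, where

$$R=\frac1N\begin{bmatrix}0&-q_be^T&0\\0&0&0\\eq_c^T&0&0\end{bmatrix}.$$

Since $q_c^Tq_b=0$, we have $(I+R)^{-1}=I-R$. Also $\|R\|\le2^{O(L)}$. By (6) with $G=I-R$, and by Lemma 2.1, a $t$-bit approximation of $\hat\sigma$ costs $\tilde O(n^\omega(t+L))$ bit operations.

**Lemma 4.1** *Assume (1). Let $\hat x\in\hat{\mathcal X}\cap\mathcal K^3$ and $\hat s\in\hat{\mathcal S}\cap\mathcal K^3$ satisfy $\hat x^T\hat s\le\frac38N2^{-\Lambda}$. Then*

$$x^\circ=\zeta x,\qquad s^\circ=\zeta s,\qquad y^\circ=(AA^T)^{-1}A(c-s^\circ-\nu_sr_c^0) \tag{9}$$

*is an $\varepsilon/2$-solution. Moreover, $x^{\circ T}s^*\le\varepsilon/2$.*

**Proof:** The definitions give $b-Ax^\circ=\nu_xr_b^0$ and $\Pi_0(c-s^\circ-\nu_sr_c^0)=0$. The second relation implies $c-A^Ty^\circ-s^\circ=\nu_sr_c^0$.

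Put $\tilde x=x^*/\zeta-e$ and $\tilde s=s^*/\zeta-e$. Then $q_b=(I-\Pi_0)\tilde x$ and $q_c=\Pi_0\tilde s$. Hence

$$\hat x^*=(x^*/\zeta;\,0;\,\alpha e)\in\hat{\mathcal X},\qquad\hat s^*=(s^*/\zeta;\,\beta e;\,0)\in\hat{\mathcal S},$$

where $\alpha=1+\tilde x^T\Pi_0\tilde s/N$ and $\beta=1+\tilde x^T(I-\Pi_0)\tilde s/N$. For every orthogonal projector $Q$, (1) and (2) yield

$$\tilde x^TQ\tilde s\ge-\tfrac14\|\tilde x-\tilde s\|^2=-\frac{\|x^*+s^*\|^2}{4\zeta^2}\ge-\frac N4.$$

Thus $\alpha,\beta\ge3/4$. From $(\hat x-\hat x^*)^T(\hat s-\hat s^*)=0$ and $\hat x^{*T}\hat s^*=0$ we obtain

$$\hat x^T\hat s=\hat x^T\hat s^*+\hat x^{*T}\hat s\ge\zeta^{-2}x^{\circ T}s^*+\tfrac34N(\nu_x+\nu_s).$$

All terms on the right are nonnegative, so $\nu_x,\nu_s\le2^{-\Lambda-1}$. Both $x^{\circ T}s^\circ$ and $x^{\circ T}s^*$ are at most $\zeta^2\hat x^T\hat s$. The lemma now follows from the definition of $\Lambda$. $\square$

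### 4.2 The infeasible algorithm

> **Input:** $A,b,c,\zeta,\varepsilon$, and a step rule for $\mathcal K^3$.
>
> 1. Choose $K=2^i$ with $\Lambda+8\le(\gamma-1)K=O(\Lambda)$.
> 2. Compute a $t_i$-bit approximation $\tilde\sigma$ of $\hat\sigma$.
> 3. $G:=\text{Advance}(i,\tilde\sigma)$.
> 4. Let $(\hat x,\hat s)$ be the pair (7) for $\hat\sigma$ and $(G,\gamma^K)$. Compute a $t$-bit approximation $(x,y,s)$ of the triple (9), where $t$ is a sufficiently large constant multiple of $K\ell+L$. Add $2^{1-t}e$ to $x$ and $s$.
> 5. Return $(x,y,s)$ if it is an $\varepsilon$-solution. Otherwise report that no feasible triple satisfies (1).

Figure 2: Infeasible algorithm.

**Lemma 4.2** *For any step rule, the answer of the algorithm in Figure 2 is correct. It takes $K=O(\Lambda/(\gamma-1))$ steps and $\tilde O(n^\omega(K+L))$ bit operations, in expectation if Step is randomized.*

**Proof:** Since $\gamma^{1/(\gamma-1)}\ge2$, we have $\gamma^{2K}\ge2^{\Lambda+8}$. The cone $\mathcal K^3$ has $3N$ blocks, so Lemma 3.3 and (7) give

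$$\hat x^T\hat s\le90N\,2^{-\Lambda-8}\le\tfrac38N2^{-\Lambda}.$$

If (1) holds, the exact triple (9) is therefore an $\varepsilon/2$-solution.

By (6), (7) and (9), this triple is the value of a fixed expression whose arguments and inverses have norm $2^{O(K\ell+L)}$. Lemma 2.1 thus implements line 4 within the stated cost.

By (2), the added multiple of $e$ keeps $x$ and $s$ in $\mathcal K$. The gap and the residuals differ from those of (9) by at most $2^{O(K\ell+L)-t}\le\varepsilon/2$. Hence the test in line 5, which is carried out exactly, succeeds whenever (1) holds.

The costs of lines 2 and 3 were bounded in Section 4.1 and Lemma 3.3. None of the cost bounds uses (1). $\square$

### 4.3 Complexity bound for full NT-steps

The rule of Lemma 3.4, applied to $\mathcal K^3$, has $\gamma-1>1/(32\sqrt{3N})$. Lemma 4.2 gives our first result.

**Theorem 4.3** *Let $A$ have full row rank, and let $L$ and $\omega$ be as in Section 2.2. With the rule of Lemma 3.4, the algorithm in Figure 2 is deterministic. It returns an $\varepsilon$-solution of (P) and (D), or correctly reports that no feasible triple satisfies (1). It takes $O(\sqrt N\Lambda)$ steps, computes each NT-step with $O(\log n)$ bits, and uses*

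$$\tilde O\left(n^\omega(\sqrt N\Lambda+L)\right)$$

*bit operations in total.*

## 5 An algorithm with long steps

To remove the factor $\sqrt N$ we need a rule with constant $\gamma>1$. We construct one for LO first. The resulting LO algorithm, run at low precision, then provides a rule for SOCO.

### 5.1 A step rule for LO

In this subsection all $n_j=1$. So $N=n$ and $e=\mathbf 1$, and operations on vectors are componentwise.

**Lemma 5.1** *For $\mathcal K=\mathbf R^n_+$ there is a randomized step rule with $\gamma=17/16$ and $\mathcal N=\{v:v\ge e,\ \|v\|^2\le30n\}$.*

**Proof:** For $z=(z^1;z^2;z_0)$ in the unit simplex of $\mathbf R^{2n+1}$, put

$$x(z)=(I-\Pi)v+39n\,\Pi z^1\in\mathcal X,\qquad s(z)=\Pi v+39n(I-\Pi)z^2\in\mathcal S.$$

Consider the inequalities

$$-x(z)\le0,\quad-s(z)\le0,\quad6e-x(z)-s(z)\le0,\quad\frac{v^T(x(z)+s(z))}n-39\le0. \tag{10}$$

The $9$-center $(x^c,s^c)$ satisfies $x^c+s^c\ge6e$. By (4),

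$$e^T(x^c+s^c)\le v^T(x^c+s^c)=9n+\|v\|^2\le39n.$$

So (10) has a solution $z^*$ in the simplex, with $z^1=x^c/(39n)$ and $z^2=s^c/(39n)$.

The left-hand sides of (10) form a vector $39nFz+f$ with $\|F\|=O(1)$ and $\|f\|=O(\sqrt n)$. Let $\delta=1/(78n)$ and

$$D=F+\frac{f\mathbf 1^T}{39n}-\delta\mathbf 1\mathbf 1^T,\qquad M=\begin{bmatrix}0&D\\-D^T&0\end{bmatrix}.$$

Then $\|M\|=O(1)$ and $Dz^*\le-\delta\mathbf 1$. Lemma A.2 finds, at expected cost $\tilde O(n^2)$, a point $(z';z'')$ of the unit simplex with

$$Dz''\le\tfrac\delta2\mathbf 1,\qquad-D^Tz'\le\tfrac\delta2\mathbf 1.$$

Multiplying the second inequality by $z^{*T}$ gives $\mathbf 1^Tz'\le1/2$. Hence $z=z''/\mathbf 1^Tz''$ satisfies $Dz\le\delta\mathbf 1$. For this $z$, every left-hand side in (10) is at most $39n\cdot2\delta=1$.

Now put $x=(3v+x(z))/4\in\mathcal X$ and $s=(3v+s(z))/4\in\mathcal S$. Then $x,s\ge e/2$ and $x+s\ge11e/4$. From $(x_i-\frac12)(s_i-\frac12)\ge0$ we get $x_is_i\ge9/8$. By (4),

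$$x^Ts=\tfrac12\|v\|^2+\tfrac14v^T(x(z)+s(z))\le25n.$$

Thus $u=\sqrt{xs}$ satisfies $u\ge1.06e$ and $\|u\|\le5\sqrt n$.

For $a=(x/s)^{1/4}$ one has $P(a)^{-1}x=P(a)s=u$. All entries of $x$ and $s$ lie in $[1/2,55n]$, again by (4). So $O(\log n)$ bits of the state suffice to compute a rounded $a$, with entries of length $O(\log n)$, for which both vectors are within $0.05$ of $u$. Step returns this $a$, and the scaling has size $O(\log n)$. By (3) the new state satisfies $\|v'/\gamma-u\|\le0.1$. Therefore

$$v'\ge0.96\gamma e\ge e,\qquad\|v'\|^2\le(5.1\gamma)^2n\le30n.\qquad\square$$

Together with Lemma 4.2 this gives the following.

**Corollary 5.2** *For LO, the algorithm in Figure 2 with the rule of Lemma 5.1 uses an expected number of $\tilde O(n^\omega L)$ bit operations.*

### 5.2 A step rule for SOCO

A polyhedral approximation of $\mathcal K$ as in [1] has size $O(nL)$ if it is accurate to $L$ bits. That is too large for our purpose. A single step needs only $O(\log n)$ bits, so within a step an approximation of size $O(n\log n)$ suffices.

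**Lemma 5.3** *For every product $\mathcal K$ of second-order cones there is a randomized step rule with $\gamma=2$ and $\mathcal N=\{v:\|v-e\|\le0.1\}$.*

**Proof:** Put $u=2v$. Consider the following system in $x,s\in\mathbf R^n$ and $\alpha,\beta\in\mathbf R^N$, with $j=1,\dots,N$:

$$(I-\Pi)(x-u)=0,\qquad\Pi(s-u)=0,\qquad u^T(x+s)-\|u\|^2\le N, \tag{11}$$

$$\|(\bar x^j;\alpha_j)\|\le x_1^j,\qquad\|(\bar s^j;\beta_j)\|\le s_1^j,\qquad\|(\alpha_j-\beta_j;2)\|\le\alpha_j+\beta_j. \tag{12}$$

The last constraint says that $\alpha_j,\beta_j>0$ and $\alpha_j\beta_j\ge1$. The $1$-center of the spaces $2\mathcal X$ and $2\mathcal S$ solves the system, with $\alpha_j=\sqrt{\det x^j}$ and $\beta_j=1/\alpha_j$. Since $e\preceq u$, it satisfies $e^T(x+s)\le N+\|u\|^2\le6N$. Its entries, and the right-hand sides in (12), are therefore at most $6N$ in absolute value.

Let $\rho$ be a power of two of order $n^{-C_1}$, where the constant $C_1$ is fixed at the end.

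*Solving the system to accuracy $\rho$.* Replace each constraint $\|(z_1;\dots;z_k)\|\le\tau$ in (12) by the chain

$$\|(\tau_{i-1};z_i)\|\le\tau_i\quad(i=1,\dots,k),\qquad\tau_0=0,\quad\tau_k=\tau.$$

Violations at most add up along a chain. Following [1], replace each of the $O(n)$ resulting constraints $\|(f;g)\|\le\tau$ by

$$\xi_0\ge|f|,\qquad\eta_0\ge|g|,\qquad\xi_l\le\tau,\qquad\eta_l\le2^{1-l}\tau,$$

$$\xi_i\ge|\xi_{i-1}\cos\vartheta_i+\eta_{i-1}\sin\vartheta_i|,\qquad\eta_i\ge|\xi_{i-1}\sin\vartheta_i-\eta_{i-1}\cos\vartheta_i|,$$

where $\vartheta_i=\pi/2^{i+1}$ and $i=1,\dots,l$.

If $\|(f;g)\|\le\tau$, set every $\xi_i$ and $\eta_i$ equal to its lower bound. Then $(\xi_i;\eta_i)$ has norm $\|(f;g)\|$ and polar angle in $[0,\pi/2^{i+1}]$, so all these inequalities hold. Conversely, suppose that they hold up to $O(\delta)$. The norm of $(\xi_i;\eta_i)$ then drops by at most $O(\delta)$ per stage, which gives

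$$\|(f;g)\|\le\tau+2^{1-l}|\tau|+O(l\delta). \tag{13}$$

Bound all variables by $6N$ in absolute value, and shift them by $6N$. We obtain a solvable system $Bz\le d$, $z\ge0$, with $O(nl)$ rows and columns and coefficients bounded by $n^{O(1)}$.

Take $l=O(\log n)$ and a power of two $\delta=n^{-O(1)}$. Using $O(\log n)$ bits of the state, round $B$ and $d$ to length $O(\log n)$. Do this so that the bounds on the variables stay exact and no row changes by more than $\delta$ on the box $0\le z\le13N\mathbf 1$. Then add $\delta$ to the right-hand sides. The new system $\tilde Bz\le\tilde d$, $z\ge0$, is still solvable.

Consider the LO problem with matrix $[\tilde B\ \ I]$, right-hand side $\tilde d$ and zero objective. It satisfies (1) with $y^*=0$, $s^*=0$ and a known $\zeta=n^{O(1)}$. The singular values of its matrix are at least 1. Corollary 5.2 therefore applies with $L=O(\log n)$ and gives a $\delta$-solution at expected cost $\tilde O(n^\omega)$.

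This point lies in the box and violates $Bz\le d$ by at most $3\delta$. By (13), it yields a point with entries $O(N)$ that violates each constraint in (11) and (12) by $O(nl\delta+nN2^{-l})$. We choose $l$ and $\delta$ so that this is at most $\rho$.

*Extracting the scaling.* In the rest of the proof, the exponents in $n^{O(1)}$ do not depend on $C_1$. Increase every $\alpha_j,\beta_j$ by $\rho$, and every $x_1^j,s_1^j$ by $2\rho$. Then (12) holds exactly, so $x,s\in\mathcal K_+$ and

$$\det x^j\det s^j\ge\alpha_j^2\beta_j^2\ge1.$$

In particular, the eigenvalues of $x$ and their reciprocals are at most $n^{O(1)}$. The relations (11) hold up to $n^{O(1)}\rho$. Hence, for some $\rho'=n^{O(1)}\rho$,

$$\operatorname{dist}(x,2\mathcal X)\le\rho',\qquad\operatorname{dist}(s,2\mathcal S)\le\rho',\qquad x^Ts\le N+\rho'.$$

Let $a=x^{1/2}$ and $w=P(a)s$. Then $P(a)^{-1}x=e$, $e^Tw=x^Ts$ and $\det w^j\ge1$. It follows that $w_1^j\ge1$ and $\sum_j(w_1^j-1)\le\rho'$. Therefore

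$$\|w-e\|^2\le\sum_j\left[(w_1^j-1)^2+(w_1^j)^2-1\right]=2\sum_jw_1^j(w_1^j-1)\le2(1+\rho')\rho'.$$

So $e$ is within $n^{O(1)}\sqrt\rho$ of both $2P(a)^{-1}\mathcal X$ and $2P(a)\mathcal S$. Choose $C_1$ so that these distances are at most $0.01$.

Step returns $a$, rounded to $O(\log n)$ binary places so finely that $a$ stays in $\mathcal K_+$, the scaling has size $O(\log n)$, and both distances stay below $0.05$. The eigenvalue bounds on $x$ make this possible. By (3), the new state is admissible. $\square$

### 5.3 Complexity bound for long steps

With the rule of Lemma 5.3 we have $K=O(\Lambda)=O(L)$. Lemma 4.2 now gives the main result.

**Theorem 5.4** *Let $A$ have full row rank, and let $L$ and $\omega$ be as in Section 2.2. With the rule of Lemma 5.3, the algorithm in Figure 2 uses an expected number of*

$$\tilde O(n^\omega L)$$

*bit operations. For every outcome of its random choices, it returns an $\varepsilon$-solution of (P) and (D) or correctly reports that no feasible triple satisfies (1). In particular, it returns an $\varepsilon$-solution whenever (1) holds.*

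For LO this has a consequence in terms of the classical size parameter.

**Corollary 5.5** *Consider an LO problem with integer data, $A$ of full row rank, and a finite optimal value. Let $L_0\ge\log_2(2n)$ be a given integer such that all subdeterminants of $\begin{bmatrix}A&b\\c^T&0\end{bmatrix}$ are at most $2^{L_0}$ in absolute value. Then the exact optimal value can be computed with an expected number of $\tilde O(n^\omega L_0)$ bit operations.*

**Proof:** Apply Cramer's rule to an optimal basis. The entries of $x^*,y^*,s^*$ are at most $2^{L_0}$ in absolute value, and $\|(AA^T)^{-1}\|\le m^24^{L_0}$. The optimal value $b^Ty^*$ is a fraction with denominator at most $2^{L_0}$.

Take $\zeta=2^{L_0+1}$. By Lemma 4.1,

$$|c^Tx^\circ-b^Ty^*|=|x^{\circ T}s^*-y^{*T}(b-Ax^\circ)|\le(1+\|y^*\|)\varepsilon.$$

The output $x$ is within $\varepsilon$ of $x^\circ$. For a suitable $\varepsilon=2^{-O(L_0)}$, the number $c^Tx$ is thus within $2^{-2L_0-2}$ of the optimal value, and $L=O(L_0)$. The fast continued fraction algorithm [21] recovers the exact value in $\tilde O(L_0)$ further bit operations. $\square$

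## 6 Concluding remarks

Under the hypothesis of [26, Theorem 4.11], we have shown that an $\varepsilon$-solution can be found at a bit cost nearly linear in $L$. The steps of the IPM need only $O(\log n)$ bits. Longer numbers occur when the problem is rescaled, and a rescaling with twice as many bits is needed half as often.

The algorithms are not strongly polynomial, and $L$ includes both $\log\zeta$ and the conditioning of $A$. Our proof of Theorem 5.4 uses randomness only in Lemma A.2. A deterministic procedure for that task with cost $\tilde O(k^\omega)$ would make the whole algorithm deterministic. Finally, the projector $\Pi$ is dense even if $A$ is sparse. It would be useful to have a representation of the state that preserves sparsity and can still be truncated.

## A Technical lemmas

The first lemma is a fixed-point form of the stability of recursive inversion shown by Demmel, Dumitriu and Holtz [7].

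**Lemma A.1** *Let $p\ge\log_2(2n)$. Let $M$ have order $n$ and entries of length $O(p)$, with $\|M\|,\|M^{-1}\|\le2^p$. Then a $p$-bit approximation of $M^{-1}$ can be computed in $\tilde O(n^\omega p)$ bit operations.*

**Proof:** Since $M^{-1}=(M^TM)^{-1}M^T$, we may assume that $M$ is symmetric positive definite, after multiplying $p$ by a constant. By padding we may assume $n=2^d$ with $d\le p$. Use recursively

$$\begin{bmatrix}M_1&M_2\\M_2^T&M_3\end{bmatrix}^{-1}=\begin{bmatrix}M_1^{-1}+HS^{-1}H^T&-HS^{-1}\\-S^{-1}H^T&S^{-1}\end{bmatrix},$$

where $H=M_1^{-1}M_2$ and $S=M_3-M_2^TM_1^{-1}M_2$. Compute products exactly. Round each Schur complement and each inverse symmetrically, with error at most $u=2^{-Cp(d+1)}$ in norm, where $C\ge10$ is a constant.

Let $J_i=[2^{-p-i},2^{p+i}]$ and $\epsilon_i=2^{Cp(d-i)}u\le2^{-Cp}$. We claim that a call at depth $i$ whose input has spectrum in $J_i$ returns the inverse of that input with error at most $\epsilon_i$. This is clear for $i=d$.

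Let $i<d$. The matrices $M_1$ and $S$ have spectrum in $J_i\subseteq[2^{-2p},2^{2p}]$. By induction, the computed Schur complement has error at most $2^{4p}\epsilon_{i+1}+u\le2^{5p}\epsilon_{i+1}$. Its spectrum therefore lies in $J_{i+1}$, and its computed inverse is within $2^{10p}\epsilon_{i+1}\le1$ of $S^{-1}$. Assembling the blocks gives an error $2^{O(p)}\epsilon_{i+1}$, with an absolute constant in the exponent. This is at most $\epsilon_i$ if $C$ is large enough, which proves the claim.

All numbers have length $O(p\log n)$. The cost satisfies $T(n)=2T(n/2)+\tilde O(n^\omega p)$, which gives the stated bound. $\square$

The second lemma combines the method of Grigoriadis and Khachiyan [11] with the sampling of single entries used by Carmon, Jin, Sidford and Tian [2]. We give a version with integer weights.

**Lemma A.2** *Let $M$ be real and skew-symmetric of order $k\ge2$, with $\|M\|=O(1)$. Let $0<\delta\le1$ with $1/\delta=O(k)$. From an $O(\log k)$-bit approximation of $M$ one can find a point $z$ of the unit simplex, with common denominator $k^{O(1)}$, such that $Mz\le\delta\mathbf 1$. The expected number of bit operations is $\tilde O(k^2)$.*

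**Proof:** After dividing $M$ and $\delta$ by a constant, we may assume $\|M\|\le1/2$. Let $\eta$ be the largest power of two not exceeding $\delta/6$. Take a skew-symmetric dyadic matrix within $\eta$ of $M$ in norm, and replace its entries of absolute value below $2\eta$ by zero. The result $B$ is skew-symmetric, has columns of norm at most 1, and differs from $M$ by at most $3\eta$ in each entry. It suffices to achieve $Bz\le3\eta\mathbf 1$.

Put $T=\eta^{-2}\lceil\log_2(32k^2)\rceil$. Start with weights $w_i=T$ and counters $z_i=0$, and write $W=\sum_iw_i$. Perform $T$ rounds as follows.

1. Draw $j$ with probability $w_j/W$, and increase $z_j$ by one.
2. Draw $i$ with probability $B_{ij}^2$, and no index with the remaining probability.
3. If $i$ was drawn, replace $w_i$ by $\lceil w_i(1+\eta/B_{ij})\rceil$.

Since $|\eta/B_{ij}|\le1/2$, the weights remain positive integers. The expected increase of $W$ in a round is at most $\eta\,w^TBw/W+1=1$. So, with $t$ the number of completed rounds, $W+T-t$ is a nonnegative supermartingale with initial value at most $2kT$. By the maximal inequality, with probability at least $3/4$ we have $W\le8kT$ throughout.

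Fix $i$. For $\xi\ge-1/2$ one has $1/(1+\xi)\le1-\xi+2\xi^2$. Given the past and the index $j$, the new weight $w_i^+$ therefore satisfies

$$\mathbf E[w_i/w_i^+]\le1-\eta B_{ij}+2\eta^2\le\exp(-\eta B_{ij}+2\eta^2).$$

Hence $(T/w_i)\exp(\eta(Bz)_i-2\eta^2t)$ is a supermartingale with initial value 1. With probability at least $3/4$, its final value is at most $4k$ for every $i$.

Both events occur together with probability at least $1/2$. In that case

$$\frac{(Bz)_i}T\le2\eta+\frac{\ln(32k^2)}{\eta T}\le3\eta\qquad\text{for all }i,$$

so $z/T$ is the required point. We abandon a run as soon as $W>8kT$, test $Bz\le3\eta T\mathbf 1$ exactly at its end, and repeat until a run succeeds.

All numbers have length $O(\log k)$. Keep the partial sums of $w$, and of the squared entries of each column of $B$, in binary trees. Building the trees costs $\tilde O(k^2)$. With rejection sampling of uniform integers, a round has expected cost $\log^{O(1)}k$. Since $T=\tilde O(k^2)$ and the expected number of runs is at most two, the lemma follows. $\square$
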